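# Rank Aggregation with Arbitrary Feature Models: A Classification of Worst-Case Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairwise comparisons are needed to rank $n$ items to Kendall's tau error $\epsilon$ when the ranking depends on item features through a known model. A model is any infinite family of total orders on a feature space. We take the worst case over the features of the items, which may repeat, with $\epsilon$ small, $n\ge 1/\epsilon$, and no limit on computation. We show that every model has one of five types, determined by four combinatorial patterns. Up to constants depending on the model, the numbers of adaptive and of uniformly random comparisons needed for the first four types are
$$(\log\tfrac1\epsilon,\ \epsilon^{-1}),\qquad(\epsilon^{-1/2},\ \epsilon^{-1}),\qquad(\epsilon^{-1},\ \epsilon^{-1}),\qquad(\epsilon^{-1},\ \epsilon^{-2}).$$
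For the fifth type, both numbers are linear in $n$ for fixed $\epsilon$. All five types occur. We also consider imperfect features, which may misorder a fraction of the pairs equal to a small constant times $\epsilon$. Every rate persists except the logarithmic one. That rate either stays polylogarithmic or rises to $\epsilon^{-1/2}$, and one further pattern decides which.

## 1 Introduction

Recovering a ranking from pairwise comparisons is a basic task in learning from preferences. If nothing is known about the $n$ items, even an approximate ranking takes $\Omega(n)$ comparisons [14, 24, 25]. In many applications, however, the items have features, and something is known about how features determine rank.

Chiang, Hsieh and Dhillon [7] proposed using such knowledge to overcome the $\Omega(n)$ barrier. They model the scores as a linear function of the features plus a residual $\mathbf r$, and give a sample bound of order $\|\mathbf r\|^2/\epsilon^2$. Linearity is only one possible assumption. A score may instead be unimodal in price, increasing in several quality measures, or computed by a fixed network. This raises a general question: which assumptions break the barrier, and how many comparisons does each one then require?

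One might expect a continuum of answers, since the family of rankings is arbitrary. We show that in the worst case over features there are exactly five, listed in Table 1. The answer depends on whether the model can *swap* neighboring items or make items *jump* past the others, and on whether it can do so only singly or freely in any combination.

| Type | Patterns of unbounded size | Adaptive | Random | Example |
|---|---|---|---|---|
| I | none | $\Theta(\log\frac1\epsilon)$ | $\Theta(\epsilon^{-1})$ | linear scores in $\mathbb R^2$ |
| II | single swaps only | $\Theta(\epsilon^{-1/2})$ | $\Theta(\epsilon^{-1})$ | known order with one interval reversed |
| III | single jumps, but neither free pattern | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ | linear scores in $\mathbb R^d$, $d\ge3$ |
| IV | free swaps, but not free jumps | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ | single-peaked orders |
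| V | free jumps | $\Omega(n)$, $O(n/\epsilon)$ | $\Omega(n)$, $O(n/\epsilon)$ | orders increasing in two features |

*Table 1: Worst-case number of comparisons for an infinite feature model, with $\epsilon$ small and $n\ge1/\epsilon$. Constants depend only on the model. No logarithmic factors are hidden.*

Our contributions are the following:

- We prove that Table 1 covers every infinite feature model, with matching upper and lower bounds for types I–IV. In particular, for fixed small $\epsilon$ the worst-case sample complexity is either bounded or linear in $n$.
- We determine which rates persist when the features misorder a small constant times $\epsilon$ of the pairs. Only the exponential gain of type I can be lost, and we characterize when it is.
- We extend the bounds for types I–IV to randomly flipped comparisons, up to a logarithmic factor. We also show that exact adaptive recovery with perfect features takes either $O(\log n)$ or $\Omega(n)$ comparisons.

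All results count comparisons. We make no claim about running time.

## 2 Problem Setup and Related Work

**Problem Setup.** A *feature model* is a set $\mathcal H$ of strict total orders on a space $\mathcal X$. A class of score functions gives such a model once a tie-breaking order is fixed. The items have known features $x_1,\dots,x_n\in\mathcal X$. Features may repeat, which lets points carry unequal weights, as they do under a distribution in PAC learning. Items with equal features are ordered by index.

A *ranking* is a bijection $\pi:[n]\to[n]$, where $\pi(i)$ is the position of item $i$ from the bottom. Let $\Pi$ be the set of rankings that $\mathcal H$ induces on the items, and let $\sigma$ be the true ranking. A comparison reveals the order of two items in $\sigma$. We consider two protocols:

- *Random:* the pairs are drawn independently and uniformly.
- *Adaptive:* the algorithm chooses each pair after seeing the earlier answers.

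**Evaluation Metric for Recovery.** Let $\operatorname{inv}(\pi,\sigma)$ count the pairs on which two rankings disagree, and put $D_{k\tau}(\pi,\sigma)=\operatorname{inv}(\pi,\sigma)/\binom n2$. A ranking $\pi$ is *$\epsilon$-accurate* if $D_{k\tau}(\pi,\sigma)\le\epsilon$. We measure feature quality by
$$\nu=\min_{h\in\Pi}D_{k\tau}(h,\sigma),$$
and write $h^*$ for a minimizer. The features are *perfect* if $\nu=0$. They are *good* if $\nu\le c_0\epsilon$, where $c_0>0$ is a sufficiently small absolute constant.

The *sample complexity* is the least number of comparisons with which a randomized algorithm, knowing $\mathcal H$, is $\epsilon$-accurate with probability $2/3$. This must hold for every list of $n$ features and every $\sigma$ for which the features are perfect (or good, in Section 5.1). When we say that a number of comparisons *suffices*, the success probability is at least $3/4$.

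**Related Work.** Generalization bounds for ranking under VC-type assumptions go back at least to [8]. Livni and Mansour [23] and Coregliano and Malliaris [9] study general pairwise relations observed on all pairs of a random sample. They characterize uniform convergence and learnability by the VC dimension obtained after fixing one argument. Our qualitative boundary between type V and the other types is closely related to theirs, and to Dudley's VC-major classes [12]. Those works do not classify the number of comparisons needed.

For active classification, Hanneke and Yang [16] show that the noiseless rate of a VC class is at most logarithmic if its *star number* is finite, and of order $1/\epsilon$ otherwise. Kane, Lovett, Moran and Zhang [21] prove a similar dichotomy for classification with comparison queries. Their inference dimension is a close relative of our jump number.

For active ranking, Fredman [13] sorts exactly with $\log_2|\Pi|+2n$ comparisons. Ailon, Begleiter and Ezra [1] compete with a restricted family of rankings using $n\operatorname{polylog}n$ comparisons. Jamieson and Nowak [19] study Euclidean features, with an average-case analysis (recently revised in [6]) and a linear worst-case lower bound for exact recovery. Alon, Moran and Moran [2] study geometric rankings under counterexample feedback. To our knowledge, the possible rates for general families of rankings have not been determined before.

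## 3 Swaps and Jumps in a Feature Model

Call a sequence of distinct points *realized* if it is increasing in some order of $\mathcal H$. We define four numbers. Each is the largest size $N$ of a pattern, or $\infty$ if the sizes are unbounded.

- **Swap number $S$.** A sequence $a_1,b_1,\dots,a_N,b_N$ is realized, and stays realized when $a_i$ and $b_i$ are exchanged for any one $i$.
- **Free swap number $S^*$.** Such a sequence stays realized when $a_i$ and $b_i$ are exchanged for any set of indices $i$.
- **Jump number $J$.** A sequence $z_1,\dots,z_N$ is realized, and stays realized when any one term is moved to the end. The mirror pattern, in which any one term is moved to the front, also counts.
- **Free jump number $J^*$.** In some set of $N$ points, every subset is placed above its complement by some order.

The type of $\mathcal H$ is given by the first condition that holds in this list: type V if $J^*=\infty$, type IV if $S^*=\infty$, type III if $J=\infty$, type II if $S=\infty$, and type I otherwise.

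For imperfect features we will need one more number.

- **Pivot number $Q$.** Points $z_1,\dots,z_N$ all lie on one side of a point $p$ in some order, and for each $i$ some order puts $z_i$ alone on the other side. The order among the $z_i$ is unrestricted.

**Connections to methods without item features.** The model consisting of all orders has type V. Our results show that free jumps are the only cause of the $\Omega(n)$ barrier.

**Connections to active classification.** A ranking labels pairs, so it is tempting to apply [16]. The lower bound there puts all the mass on a few chosen examples. In ranking, two pairs cannot be present without the four pairs between them, which dilute their mass and may reveal their labels. As a result, the star number does not determine the rate. It is infinite for every model of type II, and also for the type I model in Example 6 below.

## 4 Sample Complexity Analysis

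Each pattern gives a lower bound directly. The main task is to show that excluding a pattern improves the rate all the way to the next entry of Table 1. We exclude the four patterns in turn in Sections 4.2–4.5 and combine the results in Section 4.6. Proofs are in Appendix A.

### 4.1 Preliminaries

The five numbers are also defined for $\Pi$, viewed as a model on $[n]$.

**Proposition 1 (Reduction to Finite Models).** *The five numbers of $\Pi$, and of its restriction to any set of items, are at most those of $\mathcal H$.*

Let $V$ be the VC dimension of $\Pi$ as a class of labelings of pairs. A shattered set of pairs is a forest, because no ranking orients a cycle cyclically. Hence $V\le n-1$, as noted in [24].

Our first tool is the one-inclusion predictor [18, 17], in a form that tolerates wrong labels.

**Lemma 1 (Leave-One-Out Prediction).** *Let $\mathcal C\subseteq\{0,1\}^t$ be nonempty with VC dimension at most $k$. There is a rule for predicting any one coordinate of a vector from the others that, for every $y\in\{0,1\}^t$, errs on at most $10(k+\operatorname{dist}(y,\mathcal C))$ coordinates. Here $\operatorname{dist}$ is Hamming distance.*

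**Lemma 2 (Learning on a Set of Pairs).** *Let $E$ contain a fraction $\phi$ of all pairs, and suppose a known ranking agrees with $h^*$ outside $E$. From $m$ uniformly random comparisons in $E$, one can compute $\pi$ with $\mathbb E D_{k\tau}(\pi,\sigma)\le40(V\phi/m+\nu)$.*

In particular, $O(V/\epsilon)$ random comparisons suffice for good features.

### 4.2 Excluding Free Jumps

Put $\kappa=J^*\log_2(2J^*)$. We show that the position of a new item in a sorted random sample can be predicted to within $O(J^*)$ places on average. The sample can therefore be sorted with linearly many comparisons, even if $V$ is unbounded.

**Lemma 3 (Adaptive Guarantee).** *For good features, $O(\kappa/\epsilon)$ adaptive comparisons suffice. For perfect features, $O(n\log(2J^*))$ suffice for exact recovery.*

An *$\epsilon$-cover* is a subset of $\Pi$ that has a member within distance $\epsilon$ of every member of $\Pi$.

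**Lemma 4 (Covers and Random Comparisons).** *The set $\Pi$ has an $\epsilon$-cover of size $2^{O(\kappa/\epsilon)}$. For good features, $O(\kappa/\epsilon^2)$ random comparisons suffice.*

### 4.3 Excluding Free Swaps

A large shattered set of pairs does not by itself make random sampling slow, since other comparisons may reveal the labels. Lemma 4 lets us extract a subset on which nothing else changes.

**Lemma 5 (From Shattering to Free Swaps).** *$V=O(S^*\kappa)$.*

### 4.4 Excluding Single Jumps

For any ranking $f$, let $\operatorname{Dis}(f,b)$ be the set of pairs on which $f$ disagrees with some $h\in\Pi$ satisfying $\operatorname{inv}(f,h)\le b$. The next bound is the source of the exponent $1/2$.

**Lemma 6 (Size of the Disagreement Region).** *$|\operatorname{Dis}(f,b)|=O(J^{3/2}n\sqrt b)$.*

We apply it through the standard method of sampling from a shrinking disagreement region [4, 15].

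**Lemma 7 (Localization).** *Suppose $|\operatorname{Dis}(f,r\binom n2)|\le\phi(r)\binom n2$ for all $f$ and $r>0$. For good features, the following number of adaptive comparisons suffices:*
$$O\bigg(\sum_{k=1}^{\lceil\log_2(1/\epsilon)\rceil}\Big(1+\frac{V\phi(2^{k+1}\epsilon)}{2^k\epsilon}\Big)\log(2k)\bigg).$$
*In particular, $O(VJ^{3/2}/\sqrt\epsilon)$ suffice.*

### 4.5 Excluding Single Swaps

Put $N_0=7(S+1)(J+1)$. We first show that many isolated changes to one ranking must contain a large swap or jump pattern.

**Lemma 8 (Isolated Changes).** *Let $f$ be any ranking, let $h_1,\dots,h_N\in\Pi$, and let $e_1,\dots,e_N$ be pairs. Suppose each $h_i$ disagrees with $f$ on $e_i$, but orders the set $O_i=\bigcup_{k\ne i}e_k$ as $f$ does. Then $N\le N_0$.*

This yields a balanced comparison for every set of candidates, analogous to the one that Kahn and Saks [20] found for linear extensions of a partial order.

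**Lemma 9 (Balanced Comparisons).** *For every $F\subseteq\Pi$ with $|F|\ge2$, there is a pair on which each answer is given by at least a fraction $\gamma=1/(4(N_0+1)^3)$ of $F$.*

### 4.6 Guarantees for Perfect Features

**Theorem 1 (Classification of Feature Models).** *There is an absolute constant $\epsilon_0>0$ such that, for every infinite feature model, every $0<\epsilon\le\epsilon_0$ and every $n\ge1/\epsilon$, the sample complexities with perfect features are as in Table 1. The implied constants depend only on the model.*

A finite model needs at most $|\mathcal H|-1$ adaptive comparisons, which is why it is excluded.

**Comparisons between the Types.** Adaptivity never decides whether the $\Omega(n)$ barrier can be broken. Once it is broken, the gain from adaptivity is exponential for type I, quadratic for types II and IV, and only a constant factor for type III. A dependence of $\epsilon^{-2}$, as in the bound of [7], is the optimal rate for noiseless random comparisons precisely in type IV.

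## 5 Extensions

### 5.1 Imperfect Features

Robustness to corrupted features is a central concern of [7]. If $k$ items with perfect features have them replaced arbitrarily, then $\nu\le2k/n$. The next theorem therefore allows up to $c_0\epsilon n/2$ corrupted items. It uses a sharper form of Lemma 6.

**Lemma 10 (Disagreement with Finite Pivot Number).** *If $S$, $J$ and $Q$ are finite, then $|\operatorname{Dis}(f,b)|=O(b\log(2+n^2/b))$, with a constant depending only on these numbers.*

**Theorem 2 (Classification for Good Features).** *In the setting of Theorem 1, suppose the features are only good. Every entry of Table 1 remains valid, except the adaptive entry of type I. That entry becomes:*

1. *$\Theta(\epsilon^{-1/2})$ if $Q=\infty$;*
2. *between $\Omega(\log\frac1\epsilon)$ and $O(\log^2\frac1\epsilon\,\log\log\frac1\epsilon)$ if $Q<\infty$.*

### 5.2 Noisy Comparisons and Exact Recovery

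**Corollary 1 (Noisy Comparisons).** *Suppose each answer is flipped independently with a known probability $\rho_c<1/2$. The lower bounds of Theorems 1 and 2 still hold. Their upper bounds for types I–IV hold after multiplication by $O(\log(1/\epsilon)/(1-2\rho_c)^2)$.*

**Corollary 2 (Exact Recovery).** *For an infinite model with perfect features, the worst-case number of adaptive comparisons needed to recover $\sigma$ exactly is $\Theta(\log n)$ in type I, $\Theta(n)$ in types II–IV, and $\Omega(n)$ in type V.*

## 6 Examples

A free swap pattern of size $N$ needs $2^N$ orders, and a free jump pattern needs at least $2^N/(N+1)$. So a model that induces only polynomially many orders on $N$ points has type I, II or III. This applies to the first three examples. For linear scores we take nonzero weights and break ties lexicographically.

1. **Linear scores in $\mathbb R^2$ have type I, with $Q<\infty$.** In a swap, jump or pivot pattern, every alternative order except at most one inverts a pair that no other alternative inverts. As the weight vector turns away from its base direction, through less than a half turn on either side, the set of inverted pairs only grows. There are thus at most three such alternatives: one on each side and one opposite.

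2. **The usual order on $\mathbb Z$ with one interval reversed has type II.** Clearly $S=\infty$. A jump pattern with 13 points would have five in one monotone stretch of its base order. Label them $1,\dots,5$ by value. Moving the middle one gives $12453$, $31245$, $54213$ or $35421$, and none of these is realized.

3. **Linear scores in $\mathbb R^d$, $d\ge3$, have type III.** The construction follows the idea of the lower bound in [21]. Take $z_k=M^k(1,k,k^2)$ for $k\le N$, with $M>2N^2$. The score $M^k$ realizes $z_1,\dots,z_N$. The score $M^k((k-i)^2-\frac12)$ moves $z_i$ alone to the front.

4. **Single-peaked orders on $\mathbb Z$ have type IV.** These are the orders whose top sets are intervals, so $J^*=2$. Ordering the points by closeness to $0$, with each pair $\{-k,k\}$ in either order, shows that $S^*=\infty$.

5. **Orders on $\mathbb R^2$ that increase in both coordinates have type V.** Points on a line of negative slope can be ordered arbitrarily.

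6. **A type I model can have $Q=\infty$.** On $\mathbb N\cup\{p\}$, take for each $t$ the order
$$t\prec p\prec t+1\prec t+2\prec\cdots\prec1\prec\cdots\prec t-1.$$
The pivot $p$ gives $Q=\infty$. All these orders arrange the integers in the same cyclic order, which gives $S\le2$, $J\le3$ and $J^*\le4$. By Theorem 2, imperfect features raise the adaptive rate of this model from $\log\frac1\epsilon$ to $\epsilon^{-1/2}$.

## 7 Conclusions

Four patterns determine whether a feature model breaks the $\Omega(n)$ barrier in the worst case, and they fix the rate whenever it does. A fifth pattern determines whether an exponential gain from adaptivity survives imperfect features. We have not determined the exact polylogarithmic rate in Theorem 2, or the dependence on $\epsilon$ within type V. It also remains to find which models admit efficient algorithms at these rates.

## Appendix A: Proofs

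We use three standard facts. The first is the Diaconis–Graham inequality [11]:
$$\operatorname{inv}(\pi,\pi')\le\sum_i|\pi(i)-\pi'(i)|\le2\operatorname{inv}(\pi,\pi').\tag{1}$$
The second is Sauer's lemma: a subset of $\{0,1\}^t$ of VC dimension $k$ has size at most $\binom t{\le k}$. Expanding $(1+\frac13)^t$ gives $\binom t{\le k}\le3^k(4/3)^t$. The third is the Gilbert–Varshamov bound: there are at least $e^{K/8}$ words in $\{0,1\}^K$ with pairwise distances at least $K/4$.

We also use two counting principles, the first as in [22]. Let $F$ be a set of rankings with pairwise distances greater than $2\epsilon$. Suppose an algorithm with $m$ comparisons is $\epsilon$-accurate with probability $2/3$ on each member. Fix its randomness so that it succeeds on two thirds of $F$. These members must produce different answer sequences, which gives the following.

**(P1)** $|F|\le\frac32\,2^m$.

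**(P2)** If the members of $F$ disagree with some ranking $f$ on pairwise disjoint sets of pairs, then $|F|\le\frac32(m+1)$. Indeed, all but $m$ of them produce the same answers as $f$.

### Proof of Proposition 1

It is enough to show that the items in a pattern have distinct features. In every ranking of $\Pi$, items with equal features are consecutive and keep a fixed order.

In a jump or free jump pattern, every two items appear in both orders, so their features differ. In a swap or free swap pattern, $a_i$ and $b_i$ have different features. Any other coincidence would force some $b_i$ and $a_{i+1}$ to have equal features. This is impossible, because one exchange puts $a_i$ between them. In a pivot pattern, each $z_i$ appears on both sides of $p$, and $p$ separates $z_i$ from the others in some ranking. ∎

### Proof of Lemma 1

Let $Y_r$ be the set of vectors within distance $r$ of $\mathcal C$. If $Y_r$ shatters $u$ coordinates, then
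$$2^u\le\binom u{\le k}\binom u{\le r}\le3^{k+r}(4/3)^{2u},$$
so $u\le10(k+r)$.

Fix $W\subseteq\{0,1\}^t$. A *down-shift* in one coordinate changes a 1 to a 0 there whenever the resulting vector is not already in the set. It preserves cardinalities and inclusions between sets. It does not increase VC dimension or decrease the number of cube edges spanned [17].

Apply the same down-shifts to all the sets $W\cap Y_r$ until all are closed downward. Each member of the shifted $W\cap Y_r$ has a shattered support, so it has at most $10(k+r)$ ones. A downward closed set spans as many edges as its members have ones in total. The shifted sets are still nested, so $W$ spans at most
$$\sum_{y\in W}10(k+\operatorname{dist}(y,\mathcal C))$$
edges.

By Hall's theorem, every cube edge can be assigned to one of its endpoints so that each $y$ receives at most $10(k+\operatorname{dist}(y,\mathcal C))$ edges. A vector with one hidden coordinate specifies an edge. Predict the endpoint to which that edge was not assigned. ∎

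### Proof of Lemma 2

To guess a pair in $E$, insert it at a uniformly random place in the list of $m$ sampled pairs and apply Lemma 1. Let $\eta$ be the error rate of $h^*$ on $E$. By exchangeability, the expected error rate of the guesses on $E$ is at most $10(V/(m+1)+\eta)$. Outside $E$, use the known ranking. The number $w$ of wrong guesses then satisfies $\mathbb Ew\le10(V\phi/m+\nu)\binom n2$.

Let $g(i)$ be one plus the number of items guessed to be below $i$. Then $\sum_i|g(i)-\sigma(i)|\le2w$. A ranking $\pi$ that sorts by $g$ minimizes $\sum_i|g(i)-\pi(i)|$. The triangle inequality and (1) give $\operatorname{inv}(\pi,\sigma)\le4w$. ∎

### Proof of Lemma 3

*Predicting a position.* Let $T$ be a set of items whose true order is known, and let $\rho(i)$ count the members of $T$ below $i$ in $\sigma$. We define an estimate $g(i)$ and put $\Delta_i=|g(i)-\rho(i)|$.

For $i\in T$, set $g(i)=\rho(i)$. For $i\notin T$ and $p\in T$, consider the vectors $(\mathbf 1[h(z)>h(p)])_z$ for $h\in\Pi$, where $z$ runs over $(T\cup\{i\})\setminus\{p\}$ in index order. They have VC dimension at most $J^*$. The true labels are known except at $z=i$, and we predict that label by Lemma 1. Let $g(i)$ count the $p\in T$ predicted to be below $i$.

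Fix a set $T'$ of $t+1$ items, and let $i$ range over $T'$ with $T=T'\setminus\{i\}$. For a given $p$, the same rule is used for every $i$. It errs at most $10(J^*+\deg p)$ times, where $\deg p$ counts the pairs in $T'$ that contain $p$ and on which $h^*$ is wrong. Summing over $p$ and averaging over $T'$ gives
$$\mathbb E\Delta_i\le10(J^*+\nu t)\tag{2}$$
for a uniformly random $t$-set $T$ and a uniformly random $i\notin T$.

*The algorithm.* Select each item independently with probability $\alpha=\min\{1,CJ^*/(\epsilon n)\}$, where $C$ is a large absolute constant. Insert the selected items into a sorted list in random order. For each insertion, use a doubling search from the predicted position, as in sorting with predictions [3]. This costs $O(\log(2+\Delta_i))$ comparisons. Finally, let $T$ be the set of all selected items, and sort all $n$ items by $g$.

*Cost.* With probability at least $0.95$, at most $20CJ^*/\epsilon$ items are selected. Given any such number, (2) and Jensen's inequality bound the expected cost of each insertion by $O(\log(2J^*))$. Stopping after $O(\kappa/\epsilon)$ comparisons therefore causes failure with probability at most $0.1$. Taking $\alpha=1$ when $\nu=0$ proves the claim about exact recovery.

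*Accuracy.* Assume $\alpha<1$, since otherwise the output is exact. A misordered pair $\{i,i'\}$ satisfies $|\rho(i)-\rho(i')|\le\Delta_i+\Delta_{i'}$. Charge it to the item with the larger $\Delta$.

Let $N_u$ count the selected items among the $u$ items immediately above $i$ in $\sigma$. The process $\exp(\alpha u/2-N_u)$ is a supermartingale, because $e^{\alpha/2}(1-\alpha+\alpha/e)\le1$. By the maximal inequality, $Y_i=\max_{u\ge0}(\alpha u/2-N_u)$ has mean at most 1.

If the $u$-th item above $i$ forms a pair charged to $i$, then $N_u\le2\Delta_i+1$. Hence $u\le2(2\Delta_i+1+Y_i)/\alpha$. The same argument applies below $i$. By (2), the expected number of inversions is
$$O\Big(\frac1\alpha\sum_i(\mathbb E\Delta_i+1)\Big)=O\Big(\frac{nJ^*}\alpha+\nu n^2\Big)=O\big((C^{-1}+c_0)\epsilon n^2\big).$$
For large $C$ and small $c_0$, Markov's inequality finishes the proof. ∎

### Proof of Lemma 4

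A maximal subset of $\Pi$ with pairwise distances greater than $\epsilon$ is an $\epsilon$-cover. Lemma 3 at accuracy $\epsilon/2$, together with (P1), bounds its size by $2^{O(\kappa/\epsilon)}$. For $\epsilon\ge1$, a single ranking is a cover.

As in [5], minimize the empirical error over an $(\epsilon/4)$-cover $\Gamma$. For later use, allow the answers to be flipped with probability $\rho_c$. Some $h_0\in\Gamma$ is within $\epsilon/2$ of $\sigma$. Suppose $h\in\Gamma$ is at distance $D>\epsilon$ from $\sigma$. On one comparison, the loss of $h$ minus the loss of $h_0$ has mean at least $(1-2\rho_c)D/2$ and second moment at most $2D$. Bernstein's inequality and a union bound show that
$$O\Big(\frac{\log(2|\Gamma|)}{(1-2\rho_c)^2\epsilon}\Big)\tag{3}$$
random comparisons suffice. ∎

### Proof of Lemma 5

Assume $V\ge1$. Restrict to the at most $2V$ endpoints of $V$ shattered pairs, and choose one ranking for each of the $2^V$ labelings.

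*Making all displacements small.* By Lemma 4, for some $A=O(\kappa)$ there are at most $2^{V/4}$ centers such that each chosen ranking is within $AV$ inversions of one of them. By (1), its vector of displacements from that center has $\ell_1$ norm at most $2AV$.

Put $D=\lceil100A\rceil$. Divide the displacement vector by $D$ and round toward zero. The result is an integer vector of $\ell_1$ norm at most $V/50$. Since $\sum_{a\in\mathbb Z}50^{-|a|}=51/49$, the number of such vectors is at most
$$50^{V/50}(51/49)^{2V}\le2^{V/4}.$$
Thus some family $F$ of at least $2^{V/2}$ chosen rankings shares both the center and the rounded vector.

Fix $f\in F$. The position of any item in any member of $F$ differs from its position in $f$ by less than $2D$. So two items at least $4D$ apart in $f$ have the same order throughout $F$.

*Separating the pairs.* Let $u$ be the largest number of the $V$ pairs shattered by $F$. Sauer's lemma gives $2^{V/2}\le3^u(4/3)^V$, so $u\ge V/20$. Each of these $u$ pairs spans an interval of length less than $4D$ in $f$.

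Choose one of them, and discard all others that have an endpoint at distance less than $4D$ from its interval. The chosen and discarded pairs form a forest on fewer than $20D$ positions, so there are fewer than $20D$ of them. Repeating this step selects at least $V/(400D)$ pairs whose intervals are at least $4D$ apart.

The family $F$ shatters the selected pairs and never changes the order between different ones. They form a free swap pattern, so $V\le400DS^*$. ∎

### Proof of Lemma 6

Assume $b\ge1$, since otherwise the region is empty. Identify each item with its position in $f$. Let $R^+(x)$ and $R^-(x)$ be the largest upward and downward displacements of $x$ over all $h\in\Pi$ with $\operatorname{inv}(f,h)\le b$, taken to be zero if there are none. If such an $h$ inverts $x<y$, then $(h(x)-x)+(y-h(y))>y-x$. Hence
$$R^+(x)>(y-x)/2\quad\text{or}\quad R^-(y)>(y-x)/2.\tag{4}$$
It follows that $|\operatorname{Dis}(f,b)|\le2\sum_x(R^+(x)+R^-(x))$.

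For $\theta\in[n]$, let $X_\theta=\{x\le\theta:x+R^+(x)>\theta\}$. Then $\sum_xR^+(x)=\sum_\theta|X_\theta|$. By symmetry, it suffices to prove that $L=|X_\theta|$ is $O(J^{3/2}\sqrt b)$.

Suppose $L\ge CJ^{3/2}\sqrt b$ for a large constant $C$. Let $X'$ consist of the lowest $\lfloor L/2\rfloor$ members of $X_\theta$. All of them are at most $\theta-L/2$. For each $x\in X'$, fix $h_x\in\Pi$ with $\operatorname{inv}(f,h_x)\le b$ and $h_x(x)>\theta$. By (1), $h_x$ moves at most $4b/L$ members of $X'$ beyond $\theta$.

Choose $J+2$ distinct members of $X'$ at random, and consider a chosen $x$. The probability that $h_x$ moves another chosen item beyond $\theta$ is $O(Jb/L^2)$. The probability that it inverts two other chosen items is $O(J^2b/L^2)$. The total over all chosen $x$ is $O(J^3b/L^2)<1$.

So for some choice, every $h_x$ moves $x$ to the end and leaves the other chosen items in the order of $f$. Drop one item $x$. Its ranking $h_x$ realizes the base order of the remaining $J+1$ items. They form a jump pattern, which is a contradiction. ∎

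### Proof of Lemma 7

Suppose we know $f$ with $D_{k\tau}(f,\sigma)\le r$, where $r\ge\epsilon$. Then $h^*$ is within $2r$ of $f$, so it agrees with $f$ outside $E=\operatorname{Dis}(f,2r\binom n2)$. By Lemma 2 and Markov's inequality, $O(1+V\phi(2r)/r)$ comparisons give a ranking within $r/6$ of $\sigma$ with probability $0.9$, provided $c_0$ is small.

Repeat this $O(\log(1/\delta))$ times. With probability $1-\delta$, more than half of the outputs are within $r/6$ of $\sigma$. In that case some output is within $r/3$ of more than half of the outputs, and any such output is within $r/2$ of $\sigma$.

Start from an arbitrary ranking. Apply this step with $r=2^k\epsilon$ and $\delta=1/(10k^2)$, for $k=\lceil\log_2(1/\epsilon)\rceil,\dots,1$. The failure probabilities sum to less than $1/4$.

For the last claim, Lemma 6 allows $\phi(r)=O(J^{3/2}\sqrt r)$, and $\sum_k2^{-k/2}\log(2k)$ converges. If $V=0$, no comparisons are needed. ∎

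### Proof of Lemma 8

Use $<$ for the order of $f$, and write $e_i=\{a_i,b_i\}$ with $a_i<b_i$. Call an index $i$:

- *upward* if $h_i$ inverts $a_i$ with some $c_i\in O_i$ such that $c_i>a_i$;
- *downward* if $h_i$ inverts $b_i$ with some point of $O_i$ below $b_i$;
- *local* if it is neither.

Suppose $i$ is local. Then $a_i,b_i\notin O_i$. Recall that $h_i$ puts $b_i$ below $a_i$. If it inverted $a_i$ with a lower point of $O_i$, it would invert $b_i$ with that point too, and $i$ would be downward. Likewise it cannot invert $b_i$ with a higher point of $O_i$. So $e_i$ is its only inversion on $O_i\cup e_i$, and no point of $O_i$ lies between $a_i$ and $b_i$. Drop one local index, whose ranking supplies the base order. The others form a swap pattern. There are therefore at most $S+1$ local indices.

Now consider the upward indices. For each of them $a_i\notin O_i$, because $h_i$ has no inversion inside $O_i$. Choose $g(i)\ne i$ with $c_i\in e_{g(i)}$. The graph joining each $i$ to $g(i)$ has an orientation of out-degree at most one, so it is 3-colorable. Hence some set $I$ containing at least a third of the upward indices satisfies $g(i)\notin I$ for all $i\in I$.

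Let $A=\{a_i,c_i:i\in I\}$. For $i\in I$, all points of $A$ except $a_i$ lie in $O_i$. So on $A$, the ranking $h_i$ is obtained from $f$ by moving $a_i$ up to just above some $d_i\in A$ with $d_i>a_i$. Consider the closed intervals $[a_i,d_i]$ for $i\in I$.

- If $t$ of them share a point, each corresponding $h_i$ moves $a_i$ above the other $t-1$ left endpoints. Dropping one index gives a jump pattern, so $t\le J+1$.
- If $t$ of them are pairwise disjoint, then among their endpoints each corresponding $h_i$ only exchanges $a_i$ and $d_i$. Dropping one index gives a swap pattern, so $t\le S+1$.

A family of intervals with at most $S+1$ pairwise disjoint members can be pierced by $S+1$ points. Thus $|I|\le(S+1)(J+1)$. The downward indices are symmetric, so
$$N\le6(S+1)(J+1)+S+1\le N_0.\qquad∎$$

### Proof of Lemma 9

Suppose that on every pair, the minority answer is given by less than a fraction $\gamma$ of $F$. Since $\gamma<1/3$, the majority relation has no 3-cycle, so it is a ranking $f$. The set $F'=F\setminus\{f\}$ contains at least half of $F$. Each pair is therefore inverted, relative to $f$, by less than a fraction $2\gamma$ of $F'$.

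Put $N=N_0+1$, and draw $h_1,\dots,h_N$ independently and uniformly from $F'$. Let $e_i$ be the first pair, in a fixed enumeration, that $h_i$ inverts. The set $O_i$ is independent of $h_i$ and spans fewer than $2N^2$ pairs. So the probability that some $h_i$ has an inversion inside $O_i$ is less than $N\cdot2N^2\cdot2\gamma=1$. Some outcome then contradicts Lemma 8. ∎

### Proof of Theorem 1

**Upper bounds.** Type V follows from Lemma 2 and $V\le n-1$. Type IV follows from Lemmas 3 and 4. For types I–III, Lemma 5 bounds $V$ independently of the items. So $O(1/\epsilon)$ random comparisons suffice, and an adaptive algorithm can simulate them. For types I and II, Lemma 7 gives $O(\epsilon^{-1/2})$ adaptive comparisons. All these bounds hold for good features.

For type I with perfect features, draw the $O(V/\epsilon)$ random pairs required by Lemma 2, without comparing them. Let $t$ be the number of their endpoints. By Sauer's lemma, $\Pi$ has at most $t^{2V}$ restrictions to these items. Repeatedly ask the comparison that Lemma 9 provides for the restrictions still consistent with the answers, as in [10]. Each answer removes at least a fraction $\gamma$ of them. After $O(\gamma^{-1}V\log t)=O(\log\frac1\epsilon)$ comparisons, the order of every sampled pair is known, and Lemma 2 applies.

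**Adaptive lower bounds.** Given $N\le n$ points, assign them to the items as evenly as possible. Each point has between $n/(2N)$ and $2n/N$ copies. Inverting one pair of points then contributes at least $1/(2N^2)$ to $D_{k\tau}$. In each construction below, $N\le n$ holds because $n\ge1/\epsilon$.

*Any infinite model.* Take $K=\lfloor(5\epsilon)^{-1/4}\rfloor$ distinct orders, and at most $K^2$ points on which they remain distinct. Their distances are at least $1/(2K^4)>2\epsilon$. By (P1), $m=\Omega(\log\frac1\epsilon)$.

*$S=\infty$.* Take a swap pattern of size $K=\lfloor1/(3\sqrt\epsilon)\rfloor$. Its $K$ alternatives have disjoint inversion sets and distances at least $1/(4K^2)>2\epsilon$. By (P2), $m=\Omega(\epsilon^{-1/2})$.

*$J=\infty$.* Take a jump pattern of size $2K$, where $K=\lfloor1/(9\epsilon)\rfloor$, and use its $K$ longest jumps. Their inversion sets are disjoint, and each contains at least $K$ pairs of points. The distances are at least $1/(4K)>2\epsilon$. By (P2), $m=\Omega(1/\epsilon)$.

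*$S^*=\infty$.* Take a free swap pattern of size $K=\lfloor1/(130\epsilon)\rfloor$. The Gilbert–Varshamov bound gives $e^{K/8}$ rankings at distances at least $1/(32K)>2\epsilon$. By (P1), $m=\Omega(1/\epsilon)$.

*$J^*=\infty$.* Take a free jump pattern on $n$ points and form $K=\lfloor n/2\rfloor$ disjoint couples. Each Gilbert–Varshamov word selects a set $B$ with one point from each couple. Choose a ranking with $B$ on top. The rankings for $B$ and $B'$ disagree on at least $|B\setminus B'|\,|B'\setminus B|\ge(K/4)^2$ pairs. Their distance is thus at least $1/72>2\epsilon$. By (P1), $m=\Omega(n)$, and this also applies to random comparisons.

**Random lower bounds.** Take two orders that disagree on points $a$ and $b$. Give feature $b$ to $\lceil4\epsilon n\rceil\le5\epsilon n$ items and feature $a$ to the rest. The two rankings are more than $2\epsilon$ apart, but a random comparison distinguishes them with probability at most $10\epsilon$. If $m\le1/(100\epsilon)$, the two success probabilities sum to at most $1.1<4/3$. Hence $m=\Omega(1/\epsilon)$.

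If $S^*=\infty$, use the free swap pattern above and exchange each couple independently with probability $1/2$. Only comparisons between copies of $a_i$ and copies of $b_i$ depend on the $i$-th choice. A random comparison has this form with probability at most $4/K^2$.

Suppose $m\le K^2/80$. With probability at least $0.9$, at least $K/2$ choices are unobserved. Condition on the data and the output. Each unobserved choice independently makes at least half of its item pairs wrong with probability at least $1/2$. For small $\epsilon_0$, this happens for at least $K/8$ couples with probability at least $0.9$. The error is then at least $1/(128K)>\epsilon$. Hence $m=\Omega(\epsilon^{-2})$. ∎

### Proof of Lemma 10

We keep the notation of Lemma 6. Constants may now depend on $S$, $J$ and $Q$. Fix an integer $q\ge1$, and call $x$ *mobile* if $R^+(x)\ge q/2$ or $R^-(x)\ge q/2$.

*Step 1: an interval of at most $10q$ positions contains $O(b/q)$ mobile items.* We may assume $b\ge q/2$, since otherwise no item is mobile. We may also assume $q^2\ge Cb$ for a large constant $C$, since otherwise the claim is trivial. In particular, $q$ is large.

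Put $u=\lfloor q/8\rfloor$. By symmetry, it suffices to bound the set $X$ of items with $R^+(x)\ge q/2$ in an interval of $u$ positions. Suppose $|X|\ge Q+2$, and let $P$ consist of the next $u$ positions. For each $x\in X$, fix $h_x\in\Pi$ with $\operatorname{inv}(f,h_x)\le b$ and $h_x(x)\ge x+4u$. An item of $P$ can stay above $x$ in $h_x$ only by moving more than $2u$ places. By (1), at most $b/u$ items do so.

Choose a random $p\in P$ and $Q+2$ distinct random members of $X$. The probability that some chosen $x$ stays below $p$ in $h_x$ is at most $(Q+2)b/u^2<1/2$. The probability that, for some chosen $x$, the ranking $h_x$ puts another chosen item above $p$ is at most
$$\frac{(Q+2)^2b}{(|X|-1)u}.$$
If neither event occurs, dropping one item gives a pivot pattern of size $Q+1$, which is impossible. So the displayed quantity is at least $1/2$, and $|X|=O(b/q)$.

*Step 2: the set $E_q$ of pairs in $\operatorname{Dis}(f,b)$ whose distance in $f$ lies in $[q,2q)$ has size $O(b)$.* Each item belongs to at most $2q$ pairs of $E_q$. By (4), each such pair has a mobile endpoint. Call two pairs *close* if an endpoint of one is at distance less than $2q$ from an endpoint of the other. By Step 1, each pair of $E_q$ is close to $O(b)$ pairs of $E_q$, itself included.

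Draw $N_0+1$ independent uniform pairs $e_i\in E_q$. For each, fix $h_i\in\Pi$, depending only on $e_i$, that inverts $e_i$ and has $\operatorname{inv}(f,h_i)\le b$. For $i\ne k$, each of the following events has probability $O(b/|E_q|)$:

- $e_i$ and $e_k$ are close;
- $h_i$ inverts $e_k$;
- $h_i$ moves an endpoint of $e_k$ by at least $q$ places.

For the third event, (1) shows that $h_i$ moves at most $2b/q$ items that far. If none of these events occurs, every $h_i$ agrees with $f$ on $O_i$, contrary to Lemma 8. A union bound therefore gives $|E_q|=O(b)$.

Finally, $|E_q|\le nq$. Summing $\min\{nq,O(b)\}$ over the powers of two $q\le n$ proves the lemma. ∎

### Proof of Theorem 2

The lower bounds of Theorem 1 still apply. All its upper bounds, except the logarithmic one, were proved for good features. They include $O(\epsilon^{-1/2})$ for type I. If $Q<\infty$, Lemma 10 allows $\phi(r)=O(r\log(2+1/r))$ in Lemma 7, which gives the second claim.

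Suppose $Q=\infty$. Take a pivot pattern of size $K=\lfloor\frac15\sqrt{c_0/\epsilon}\rfloor$, say with all $z_i$ below $p$ in the base order. Give each $z_i$ to $\ell=\lceil4\epsilon n\rceil$ items, and give $p$ to the rest. Then $K\ell\le\sqrt{c_0\epsilon}\,n\le n/2$.

Let $f$ list the copies of $z_1,\dots,z_K,p$ in that order, and let $\sigma_i$ move the copies of $z_i$ to the top. The ranking $\sigma_i$ differs from the $i$-th alternative of the pattern only on pairs among the first $K\ell$ items of $f$. There are at most $c_0\epsilon\binom n2$ such pairs, so the features are good for $\sigma_i$.

Relative to $f$, the $\sigma_i$ have disjoint inversion sets, each of size at least $\ell n/2\ge2\epsilon n^2$. By (P2), $m=\Omega(\epsilon^{-1/2})$. ∎

### Proofs of Corollaries 1 and 2

A noiseless algorithm can simulate noise, so the lower bounds persist. An adaptive algorithm with $m$ comparisons can repeat each one $O(\log(2m)/(1-2\rho_c)^2)$ times and take majorities. For random comparisons, use (3). Take the cover from Lemma 4 in type IV, and a cover of size $(1/\epsilon)^{O(V)}$ from [17] in types I–III. This proves Corollary 1.

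For Corollary 2, repeated use of Lemma 9 identifies a member of $\Pi$ with $O(\gamma^{-1}V\log n)$ comparisons in type I. Conversely, $\lfloor\sqrt n\rfloor$ distinct orders remain distinct on at most $n$ points, so (P1) with $\epsilon=0$ gives $\Omega(\log n)$. In types II–IV, Lemma 3 gives $O(n)$. These types have $S=\infty$ or $J=\infty$, so (P2) with $\epsilon=0$ gives $\Omega(n)$. Type V is covered by Theorem 1. ∎
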